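\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\title{The Minimax Rate of Asynchronous Federated Learning with Probabilistic Client Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In asynchronous federated learning (FL) with probabilistic client selection, each of $K$ clients computes one stochastic gradient per round. At random times it uploads to the server, and only then downloads. Yang et al.\ gave an approximate convergence bound for this model, which needs bounded gradients and does not tend to zero. We determine the optimal rate. For a common selection probability $p$, smoothness $L$, initial gap $F$ and variance $\sigma^2$, the minimax squared gradient norm after $T$ rounds is, past a burn-in and up to universal constants,
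\[
\frac{LF}{T}\Big(1+\frac{1}{p\sqrt K}\Big)+\frac{1}{\sqrt p}\Big(\frac{LF}{T}\Big)^{3/4}\Big(\frac{\sigma^2}{K}\Big)^{1/4}+\sqrt{\frac{LF\sigma^2}{KT}},
\]
unless the initial model is already better. The scheme attaining this rate allows arbitrary data heterogeneity and needs no extra uplink energy. The lower bound covers all randomized algorithms. For unequal probabilities the bounds differ by $O(1+\log\min\{K,p_{\max}/p_{\min}\})$. We also show that random selection can beat every periodic schedule of the same frequency by a factor of order $\sqrt K$.
\end{abstract}

\section{Introduction}
Federated learning (FL) trains a model on data that remain on the devices which collected them \cite{mcmahan}. A wireless device has a small energy budget, so it may compute far more often than it transmits. Asynchronous FL in the sense of \cite{avdiukhin} is designed for this situation. Clients never stop computing, and whenever a client contacts the server it hands over its work and collects a new model. Yang, Liu, Chen, Chen and Li \cite{yang} let each client make these contacts at random, with a probability that reflects its channel. They call this \emph{probabilistic client selection}.

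For local stochastic gradient descent (SGD) with step size $\eta\le 1/(8L)$ and time-invariant probabilities $p_k$, the main convergence result of that paper \cite[Theorem 1]{yang} reads
\begin{equation}\label{eq:old}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2\le \frac{8F}{\eta T}+92\eta^2L^2G_{\max}^2\frac1K\sum_{k=1}^K\frac1{p_k^2}+9\sigma^2 .
\end{equation}
Here $G_{\max}^2$ bounds the second moment of every stochastic gradient. The bound is an approximation, obtained by treating random contacts as periodic. It never falls below $9\sigma^2$, and even without noise it decays only as $T^{-2/3}$. We ask what accuracy the same clients can reach with the same contacts and the same uplink energy, when the update rule may be chosen freely.

\subsection{Contributions}
\begin{itemize}
\item We give a new update rule and prove a rate for the true random contacts (Theorem~\ref{th:upper}). It has no error floor and assumes neither bounded gradients nor similar data. The guarantee is never worse than \eqref{eq:old} by more than a constant factor.
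\item We prove a lower bound for all randomized algorithms (Theorem~\ref{th:lower}). It matches the upper bound with no logarithmic loss when the probabilities lie in a bounded number of dyadic intervals, and within $O(\log K)$ in general. The optimal rate contains a term of order $T^{-3/4}$, caused by the interaction of gradient noise with round trips.
\item We show that the periodic approximation can misjudge the attainable error by a factor of order $\sqrt K$ (Theorem~\ref{th:sched}). We also give closed-form probabilities that optimize our rate under an energy budget, within a factor $3$, for all $T$ and $\sigma$ at once (Theorem~\ref{th:design}).
\end{itemize}

\subsection{Prior Work}
Irregular participation is usually studied in a model where an active client downloads, computes and replies within one round. Stored updates are used in \cite{gu,rodio,you} to remove participation bias. For example, FedSUM \cite{you} needs no similarity assumption. With one local step it achieves $O(\sqrt{(1+\tau_{\rm avg})LF\sigma^2/(KT)}+\tau_{\max}(LF+G^2)/T)$, where $G$ bounds the initial gradients and $\tau_{\rm avg},\tau_{\max}$ are the time average and the maximum of the longest absence. Random links with continuous local training are treated in \cite{xiang25}, and non-stationary availability in \cite{xiang26}, both under bounded dissimilarity. For fixed computation times, the optimal complexity with heterogeneous data in \cite{tyurin,maranjyan} pays for the slowest worker in its noiseless term.

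Variance reduction gives a better dependence on $K$. For a sum of $K$ functions with exact and immediate replies, SPIDER and PAGE \cite{fang,li} reach squared gradient norm $\epsilon^2$ in $O(K+\sqrt K LF/\epsilon^2)$ calls. This was recently proved optimal under individual smoothness \cite{peng}. At $Kp$ calls per round it corresponds to an error $LF/(p\sqrt K T)$. Federated versions for synchronous rounds are given in \cite{patel}. With delayed replies, the bound of \cite{jiang} pays additively for the delay. In our model a typical reply is $1/p$ rounds old. We show that the term $LF/(p\sqrt KT)$ is nevertheless attainable, and we determine the extra cost of noise.

The closest works are \cite{avdiukhin,yang}. We keep their model but replace local SGD, and several of our tools are borrowed. Telescoping gradient differences come from \cite{fang,li}, sums over geometric levels from multilevel Monte Carlo \cite{giles}, and gradient extrapolation appears in \cite{lan}. Lemma~\ref{lem:forecast} is a discrete, causal version of a square-function estimate of Dorronsoro \cite{dorronsoro}. The hard instance adapts the rotated chain of \cite{carmon}, the Bernoulli oracle of \cite{arjevani}, and the odd--even split of \cite{shamir,patel}. The new ingredients are the multilevel forecasting scheme and the count of round trips that matches it.

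Section~\ref{sec:model} describes the model and the scheme. Section~\ref{sec:conv} states the convergence results and formulates the selection problem, which Section~\ref{sec:sol} solves. Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}
Table~\ref{tab} lists the main symbols. The letters $c,C$ denote positive universal constants, whose values may change from line to line.

\begin{table}[h]
\centering\caption{Key notation.}\label{tab}
\begin{tabular}{cl}\hline
$K\ge2$, $T\ge3$ & Numbers of clients and rounds\\
$p_k$, $e_k$ & Selection probability and energy per uploaded vector\\
$L$, $F$, $\sigma^2$, $G$ & Smoothness, initial gap, variance, initial gradient bound\\
$x_t$, $g_t$ & Global model and server direction\\
$\gamma_k(t)$, $\Gamma_{k,j}(t)$ & The gradient $\nabla f_k(x_t)$ and its level-$j$ forecast\\
$\nu_k$ & Base batch size of client $k$\\ \hline
\end{tabular}
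\end{table}

\subsection{Asynchronous FL Model}
A server and $K$ clients start from a common $x_0\in\R^d$ and seek a stationary point of
\[
f(x)=\frac1K\sum_{k=1}^K f_k(x).
\]
In round $t$, client $k$ may query one point $x$ and observe a stochastic gradient $\widetilde\nabla f_k(x;\xi_{k,t})$. The samples $\xi_{k,t}$ are independent across clients and rounds.

\subsection{Communication Model}
After its query, client $k$ contacts the server with probability $p_k\in(0,1]$. Contacts are independent of one another and of the samples. The contacting clients upload first. The server then updates its state and answers those clients only. This is the order used in \cite{yang}. Hence a question from the server can be answered only after \emph{two} contacts of the same client.

Uploading one vector of $\R^d$ costs client $k$ an energy $e_k>0$. In \cite{yang}, $e_k$ is the transmit power times the model size divided by the rate, and one vector is sent per contact. The expected energy of client $k$ is then $e_kp_kT$. As in \cite{yang}, the downlink is not charged.

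\begin{definition}
An \emph{algorithm} chooses each query and each message as a measurable function of a shared random seed and of what the acting party has observed. Messages may have any size. After round $T$ the server outputs a point $\hat x$.
\end{definition}

\subsection{Protocol of the Proposed Scheme}\label{sec:protocol}
Let $n=\lfloor T/3\rfloor$ and label the first $3n$ rounds $-2n+1,\dots,n$. Let $x_t$ be the global model at the end of round $t$, with $x_t=x_0$ for all $t\le0$. Put $\gamma_k(t)=\nabla f_k(x_t)$.

Given positive integers $\nu_k$, define for each level $j\ge0$
\[
b_{k,j}=48\cdot2^j\nu_k,\qquad a_{k,j}=6b_{k,j},\qquad N_{k,j}=(j+1)^2\nu_k,\qquad r_{k,j}(t)=a_{k,j}\big(\lfloor t/a_{k,j}\rfloor-1\big).
\]
The level-$j$ \emph{forecast} extrapolates two old gradients linearly:
\begin{equation}\label{eq:forecast}
\Gamma_{k,j}(t)=\gamma_k(r)+\frac{t-r}{a}\big(\gamma_k(r)-\gamma_k(r-a)\big),\qquad a=a_{k,j},\quad r=r_{k,j}(t).
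\end{equation}
Let $\delta_{k,j}=\Gamma_{k,j}-\Gamma_{k,j+1}$. Since $2\lfloor u/2\rfloor\le\lfloor u\rfloor$,
\begin{equation}\label{eq:order}
r_{k,j+1}(t)+3b_{k,j+1}\le r_{k,j}(t).
\end{equation}
If $r_{k,j}(t)\le0$, then $\Gamma_{k,j}(t)=\gamma_k(0)$. Therefore
\begin{equation}\label{eq:tele}
\Gamma_{k,0}(t)=\gamma_k(0)+\sum_{j:\,r_{k,j}(t)>0}\delta_{k,j}(t).
\end{equation}

Fix $k,j$, write $a=a_{k,j}$ and $b=b_{k,j}$, and let $r\in a\Z$. For $t\in[r+a,r+2a)$ we have $r_{k,j}(t)=r$, and $r'=r_{k,j+1}(t)$ is constant. On this interval, $\delta_{k,j}(t)$ is a linear combination of the gradients at the four models $x_r,x_{r-a},x_{r'},x_{r'-2a}$. The coefficients are affine in $t$, with absolute values at most $3,2,3,2$. Estimating this affine function is the \emph{task} $(k,j,r)$. It is released in round $r$, provided $r>0$ and $r+a<n$.

In each block $(ib_{k,j},(i+1)b_{k,j}]$ with $i\ge0$, client $k$ reserves $4N_{k,j}$ rounds for level $j$. The blocks are nested, and
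$\sum_j4N_{k,j}/b_{k,j}=\frac1{12}\sum_j(j+1)^22^{-j}=1$.
So the reservations can be fixed in advance, level by level, without using a round twice. The scheme runs as follows.

\begin{itemize}
\item\textbf{Step 1 (warm-up):} Client $k$ averages $n$ stochastic gradients at $x_0$ during $(-2n,-n]$. It uploads the average $\hat\gamma_k$ at its first contact in $(-n,0]$. Let $I_k$ indicate that such a contact occurs, and put $q_k=1-(1-p_k)^n$.
\item\textbf{Step 2 (download):} The server sends the four models of task $(k,j,r)$ at the client's first contact in $(r,r+b]$, if there is one.
\item\textbf{Step 3 (computation):} A client that has received the task uses its reserved rounds in $(r+b,r+2b]$ to average $N_{k,j}$ fresh stochastic gradients at each of the four models. Substituting these averages into $\delta_{k,j}$ gives an affine function $\hat\delta_{k,j}$.
\item\textbf{Step 4 (upload):} The client sends the slope and intercept of $\hat\delta_{k,j}$ at its first contact in $(r+2b,r+3b]$. The task is lost if either contact is missing. It succeeds with probability $q_{k,j}=(1-(1-p_k)^{b})^2$.
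\item\textbf{Step 5 (update):} Let $I_{k,j}(t)$ indicate success of task $(k,j,r_{k,j}(t))$. For $0\le t<n$, the server sets $x_{t+1}=x_t-\eta g_t$, where
\begin{equation}\label{eq:g}
g_t=\frac1K\sum_{k=1}^K\bigg(\frac{I_k}{q_k}\hat\gamma_k+\sum_{j:\,r_{k,j}(t)>0}\frac{I_{k,j}(t)}{q_{k,j}}\hat\delta_{k,j}(t)\bigg).
\end{equation}
\end{itemize}
Every task in \eqref{eq:g} has ended before round $t$, so the server never waits. The output $\hat x$ is drawn uniformly from $x_0,\dots,x_{n-1}$.

\section{Convergence Analysis and Problem Formulation}\label{sec:conv}
We first bound the error of the scheme and then the error of every algorithm. The resulting rate becomes the objective of the selection problem.

\subsection{Convergence Analysis}
\begin{assumption}\label{as}
There are $L,F,G>0$ and $\sigma\ge0$ such that:
\begin{itemize}
\item each $\nabla f_k$ is $L$-Lipschitz, and $f(x_0)-\inf f\le F$;
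\item for every $x$, $\E\widetilde\nabla f_k(x;\xi_{k,t})=\nabla f_k(x)$ and $\E\|\widetilde\nabla f_k(x;\xi_{k,t})-\nabla f_k(x)\|^2\le\sigma^2$;
\item $\|\nabla f_k(x_0)\|\le G$ for every $k$.
\end{itemize}
\end{assumption}
The last condition concerns only the point $x_0$, so it always holds for some $G$. The conditions used in \cite{yang} imply Assumption~\ref{as} with $G=G_{\max}$. We write $\M_T$ for the \emph{minimax error}: the infimum over algorithms of the worst value of $\E\|\nabla f(\hat x)\|^2$ under Assumption~\ref{as}, with a supremum then taken over the dimension.

The key fact is that a sequence cannot be hard to forecast at all time scales simultaneously.

\begin{lemma}\label{lem:forecast}
Let $\gamma:\Z\to\R^d$ have finitely many nonzero increments. Let $a_j=2^ja_0$ for a positive integer $a_0$, and define $\Gamma_j$ from $\gamma$ and $a_j$ as in \eqref{eq:forecast}. Then
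\[
\sum_{j\ge0}\frac1{a_j^2}\sum_{t\in\Z}\|\gamma(t)-\Gamma_j(t)\|^2\le23^2\sum_{t\in\Z}\|\gamma(t+1)-\gamma(t)\|^2 .
\]
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

The lemma fails if the forecast is replaced by the stale value $\gamma(r)$, because a steady drift then contributes equally at every scale. Extrapolation is what removes the logarithm from the next bound. Define
\[
D=\frac1K\Big(\sum_{k=1}^Kp_k^{-2}\Big)^{1/2},\qquad Q=\frac1K\sum_{k=1}^Kp_k^{-1/2},\qquad
W_T=\frac{\sigma^2}{Kn}+\frac{G^2+\sigma^2/n}{K^2}\sum_{k=1}^K\frac1{\exp(p_kn)-1}.
\]

\begin{lemma}\label{lem:conv}
Let Assumption~\ref{as} hold, let $\bar\nu=\frac1K\sum_k\nu_k$, and let $0<\eta\le1/(2\cdot10^4L(\bar\nu+D))$. Then
\begin{equation}\label{eq:lemconv}
\frac1n\sum_{t=0}^{n-1}\E\|\nabla f(x_t)\|^2\le\frac{2F}{\eta n}+\frac{86\sigma^2}{K^2}\sum_{k=1}^K\Big(\frac1{\nu_k}+\frac1{p_k^2\nu_k^3}\Big)+2W_T .
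\end{equation}
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

Tuning the batch sizes leads to the rate
\begin{equation}\label{eq:rate}
R_T=(1+D)\frac{LF}{T}+Q\Big(\frac{LF}{T}\Big)^{3/4}\Big(\frac{\sigma^2}{K}\Big)^{1/4}+\sqrt{\frac{LF\sigma^2}{KT}} .
\end{equation}

\begin{theorem}\label{th:upper}
Let Assumption~\ref{as} hold. Set
\[
\kappa=\sqrt{\frac{\sigma^2n}{KLF}},\qquad \nu_k=\Big\lceil\kappa+\sqrt{\frac{\kappa}{p_k}}+\frac1{p_k\sqrt K}\Big\rceil,\qquad \eta=\frac1{2\cdot10^4L(\bar\nu+D)} .
\]
Then
\[
\E\|\nabla f(\hat x)\|^2\le CR_T+2W_T .
\]
In expectation, client $k$ uploads at most $p_kT$ vectors and downloads at most $Cp_kT\log K$ vectors.
\end{theorem}
\begin{proof}
Put $\alpha=LF/n$, so that $\sigma^2/K=\alpha\kappa^2$. By Cauchy--Schwarz, $\bar\nu\le1+\kappa+Q\sqrt\kappa+D$. The first term of \eqref{eq:lemconv} is therefore at most $C\alpha(1+D+Q\sqrt\kappa+\kappa)$. Since $\nu_k\ge\max\{\kappa,\sqrt{\kappa/p_k}\}$, the second is at most $86\alpha(\kappa+Q\sqrt\kappa)$. Both are at most $CR_T$, because $T/5\le n\le T$.

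Level $j$ has at most $n/(6b_{k,j})$ tasks, and $q_{k,j}\le\min\{1,p_k^2b_{k,j}^2\}$. Including the warm-up, the expected number of uploaded vectors is at most
\[
p_kn+\frac n3\sum_j\min\{b_{k,j}^{-1},\,p_k^2b_{k,j}\}\le p_kn+\frac{4p_kn}3\le p_kT .
\]
The expected number of downloaded vectors is at most $\frac{2n}3\sum_j\min\{b_{k,j}^{-1},p_k\}$. This is at most $Cp_kT\log K$, because $b_{k,0}\ge1/(p_k\sqrt K)$.
\end{proof}

For the converse, number the clients so that $p_1\le\dots\le p_K$. Let $R_T^*$ be \eqref{eq:rate} with $D$ and $Q$ replaced by
\[
D^*=\max_{1\le m\le K}\frac{\sqrt m}{Kp_m},\qquad Q^*=\max_{1\le m\le K}\frac{m}{K\sqrt{p_m}} .
\]

\begin{theorem}\label{th:lower}
If $T\ge1/p_1$, then $\M_T\ge c\min\{LF,G^2,R_T^*\}$. This holds even if all parties know the contact times in advance.
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

Let $\Lambda$ be the smaller of $1+\ln K$ and the number of intervals $(2^{-i-1},2^{-i}]$ that contain some $p_k$. For equal probabilities, $\Lambda=1$.

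\begin{corollary}\label{cor}
(i) If $p_1n\ge\ln(2+G^2T/(LF))$, then
\[
\frac c\Lambda\min\{LF,G^2,R_T\}\le\M_T\le C\min\{LF,G^2,R_T\}.
\]
(ii) Under the conditions of \cite{yang}, for every $T\ge3$ and $\eta\le1/(8L)$, the better of Theorem~\ref{th:upper} and the trivial guarantee for $\hat x=x_0$ is at most $C$ times the right side of \eqref{eq:old}.
\end{corollary}
\begin{proof}See Appendix D.\end{proof}

For $p_k=p$, the rate $R_T$ has order $\frac{LF}T\big(1+\frac1{p\sqrt K}+\sqrt{\kappa/p}+\kappa\big)$. The second term reflects the birthday effect: one client needs about $1/p$ rounds to make two contacts, but the first of $K$ clients needs only about $1/(p\sqrt K)$. The third term appears because so short a trip leaves little time to average noise. At $\kappa=1/(p\sqrt K)\ge1$ it exceeds each of the other terms by a factor of at least $K^{1/4}$. The last term is the statistical rate of $KT$ samples, and it dominates once $\kappa\ge1/p$.

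These gains depend on the randomness of the contacts.

\begin{theorem}\label{th:sched}
Let $\sigma=0$ and replace the random contacts by a fixed schedule.
\begin{itemize}
\item[(i)] If any two contacts of the same client are at least $\Delta$ rounds apart, where $1\le\Delta\le T$, then $\M_T\ge c\min\{G^2,LF\Delta/T\}$.
\item[(ii)] Let $K$ and $T$ be even. If half of the clients make contact exactly in the first $T/2$ rounds, and the others exactly in the last $T/2$ rounds, then $\M_T\ge c\min\{G^2,LF\}$.
\end{itemize}
The hard instances satisfy $\|\nabla f_k(x)\|^2\le KLF$ for all $k$ and $x$.
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

For $\Delta\ge\sqrt K$ and $\sigma=0$, random selection with $p=1/\Delta$ has $R_T\le2LF\Delta/(\sqrt KT)$. By part (i), for large $T$ it beats every algorithm on a round-robin schedule of the same frequency by a factor of order $\sqrt K$.

Theorem 1 of \cite{yang} also allows time-varying probabilities $p_{k,t}$, through their time averages. In part (ii) these averages equal $1/2$, so its right side tends to zero for $\eta=T^{-1/3}/(8L)$, while the worst-case error does not. Some restriction on the time variation is therefore necessary. Our error bound extends to known probabilities $p_{k,t}\ge p_k$, since a client can keep each contact with probability $p_k/p_{k,t}$.

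\subsection{Problem Formulation}
Fix the bandwidth allocation, and hence the costs $e_k$. Let $E>0$ be the budget for the expected uplink energy per round. The results above lead to
\[
(\mathrm{P1}):\qquad\min_{p\in(0,1]^K}R_T(p)\qquad\text{s.t.}\quad\sum_{k=1}^Ke_kp_k\le E .
\]
The convergence metric optimized in \cite{yang} equals $KD^2$. Problem (P1) also involves $Q$, which favors a different allocation.

\section{Near-Optimal Solution for Problem (P1)}\label{sec:sol}
Without the constraint $p_k\le1$, the quantity $D$ is minimized by $p_k\propto e_k^{-1/3}$ and $Q$ by $p_k\propto e_k^{-2/3}$. It suffices to spend half of the budget on each.

\begin{theorem}\label{th:design}
Let $S_1=\sum_ke_k^{1/3}$, $S_2=\sum_ke_k^{2/3}$ and
\[
p_k^\circ=\min\Big\{1,\ \frac E2\Big(\frac{e_k^{-1/3}}{S_2}+\frac{e_k^{-2/3}}{S_1}\Big)\Big\}.
\]
Then $p^\circ$ is feasible, and $R_T(p^\circ)\le3R_T(p)$ for every feasible $p$ and all $T,L,F,\sigma$.
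\end{theorem}
\begin{proof}
We have $\sum_ke_kp_k^\circ\le E/2+E/2$. For feasible $p$, H\"older's inequality gives
$S_2\le E^{2/3}(\sum_kp_k^{-2})^{1/3}$ and $S_1\le E^{1/3}(\sum_kp_k^{-1/2})^{2/3}$. Hence
\[
D(p^\circ)\le1+\frac{2S_2^{3/2}}{KE}\le1+2D(p),\qquad Q(p^\circ)\le1+\frac{\sqrt2S_1^{3/2}}{K\sqrt E}\le1+\sqrt2\,Q(p).
\]
Since $Q(p)\ge1$, the claim follows from \eqref{eq:rate}.
\end{proof}

\section{Conclusion}\label{sec:concl}
We determined the minimax rate of asynchronous FL with probabilistic client selection up to universal constants for comparable probabilities. A multilevel forecasting scheme attains it within the uplink budget of the original protocol. For widely spread probabilities, a factor $\Lambda\le1+\ln K$ remains open. The scheme uses $L$, $F$ and $\sigma$ for tuning and sends $O(\log K)$ downlink vectors per contact on average. Its constants are not optimized, and we make no claim about its empirical performance.

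\section*{Appendix}
\subsection*{A. Proof of Lemma~\ref{lem:forecast}}
Write $\|\cdot\|_2$ for the norm of $\ell^2(\Z;\R^d)$, and let $v(t)=\gamma(t+1)-\gamma(t)$. Let $J_j$ be the piecewise linear interpolant of $\gamma$ on the grid $a_j\Z$, and let $V_j$ be its increment sequence. On each cell $[ia_j,(i+1)a_j)$, $V_j$ equals the average of $v$. Put $J_{-1}=\gamma$ and $V_{-1}=v$. The $V_j$ are orthogonal projections of $v$ onto decreasing subspaces, so $H_j=\|V_{j-1}-V_j\|_2$ satisfies
\[
\sum_{j\ge0}H_j^2\le\|v\|_2^2 .
\]

\emph{Interpolation error.} The sequence $J_{j-1}-J_j$ vanishes on $a_j\Z$ and has increments $V_{j-1}-V_j$. Cauchy--Schwarz on each cell gives $\|J_{j-1}-J_j\|_2\le a_jH_j$. Thus $\|\gamma-J_j\|_2/a_j\le\sum_{i=0}^j2^{i-j}H_i$. By Young's convolution inequality,
\begin{equation}\label{eq:interp}
\Big(\sum_ja_j^{-2}\|\gamma-J_j\|_2^2\Big)^{1/2}\le2\|v\|_2 .
\end{equation}

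\emph{Extrapolation error.} Let $Y_j=\|V_j-V_j(\cdot-a_j)\|_2$. A shift by $a_j$ counts each jump of $V_{j+1}$ half as often as a shift by $a_{j+1}$. Therefore $\|V_{j+1}-V_{j+1}(\cdot-a_j)\|_2=Y_{j+1}/\sqrt2$, and
\[
Y_j\le Y_{j+1}/\sqrt2+2H_{j+1}.
\]
All $Y_j$ are at most $2\|v\|_2$, so iteration gives $Y_j\le2\sum_{i\ge0}2^{-i/2}H_{j+1+i}$. Young's inequality yields $(\sum_jY_j^2)^{1/2}\le7\|v\|_2$.

With $a=a_j$ and $r=a(\lfloor t/a\rfloor-1)$, we have
\[
J_j(t)=\gamma(r)+aV_j(t-a)+(t-r-a)V_j(t),\qquad\Gamma_j(t)=\gamma(r)+(t-r)V_j(t-2a).
\]
Subtracting,
\[
J_j(t)-\Gamma_j(t)=(t-r)\big(V_j(t-a)-V_j(t-2a)\big)+(t-r-a)\big(V_j(t)-V_j(t-a)\big).
\]
Since $a\le t-r<2a$, we get $\|J_j-\Gamma_j\|_2\le3a_jY_j$. Together with \eqref{eq:interp}, this proves the lemma with constant $2+21=23$. \qed

\subsection*{B. Proof of Lemma~\ref{lem:conv}}
Sums over $t$ run from $0$ to $n-1$. All second moments below are finite, by induction on $t$. Define
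\[
X^2=\E\sum_t\|x_{t+1}-x_t\|^2=\eta^2\E\sum_t\|g_t\|^2,\qquad\varepsilon_{k,j}^2=a_{k,j}^{-2}\,\E\sum_t\|\gamma_k(t)-\Gamma_{k,j}(t)\|^2 .
\]
Apply Lemma~\ref{lem:forecast} to each realization of $t\mapsto\nabla f_k(x_{\min\{t,n\}})$. Smoothness gives
\begin{equation}\label{eq:eps}
\sum_j\varepsilon_{k,j}^2\le23^2L^2X^2 .
\end{equation}
Let $Z_k=I_k\hat\gamma_k/q_k-\gamma_k(0)$ and $Z_{k,j}(t)=I_{k,j}(t)\hat\delta_{k,j}(t)/q_{k,j}-\delta_{k,j}(t)$. By \eqref{eq:tele} and \eqref{eq:g},
\[
g_t-\nabla f(x_t)=\underbrace{\frac1K\sum_k\big(\Gamma_{k,0}(t)-\gamma_k(t)\big)}_{A_t}+\underbrace{\frac1K\sum_k\Big(Z_k+\sum_{j:\,r_{k,j}(t)>0}Z_{k,j}(t)\Big)}_{B_t}.
\]
Minkowski's inequality, \eqref{eq:eps} and $a_{k,0}=288\nu_k$ give
\begin{equation}\label{eq:A}
\E\sum_t\|A_t\|^2\le(6624\,\bar\nu LX)^2 .
\end{equation}

\emph{Orthogonality.} Fix $t$. Let $\mathcal F_r$ be generated by all contacts and samples up to round $r$. For the analysis, define $\hat\delta_{k,j}$ from the samples of the reserved rounds whether or not the task was received. With $r=r_{k,j}(t)$, the four models are $\mathcal F_r$-measurable. So $Z_{k,j}(t)$ is determined by $\mathcal F_r$ and by the contacts and samples of client $k$ in $(r,r+3b_{k,j}]$. Contacts and samples are independent. Hence $Z_{k,j}(t)$ has mean zero given $\mathcal F_r$ and all contacts and samples of the other clients. The same is true of $Z_k$, with release time $-2n$ and window $(-2n,0]$.

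Consider two different $Z$-terms of $B_t$, with release times $r\le r'$. If they belong to the same client, the first is $\mathcal F_{r'}$-measurable, by \eqref{eq:order} and because the warm-up ends in round $0$. If they belong to different clients, the first is determined by $\mathcal F_{r'}$ and its own client's contacts and samples. In both cases the second has mean zero given this information. The terms are therefore orthogonal in $L^2$.

\emph{Second moments.} Let $\phi(u)=1/(\exp(u)-1)\le\min\{1/u,2/u^2\}$. With $u=p_kb_{k,j}$,
\begin{equation}\label{eq:q}
q_{k,j}^{-1}-1\le(1+\phi(u))^2-1\le\frac5{u^2}=\frac{180}{p_k^2a_{k,j}^2}.
\end{equation}
The four batches of a task are independent, and their squared coefficients sum to at most $26$. Hence
\[
\E\|Z_{k,j}(t)\|^2\le(q_{k,j}^{-1}-1)\E\|\delta_{k,j}(t)\|^2+\frac{26\sigma^2}{q_{k,j}N_{k,j}} .
\]
We have $\E\sum_t\|\delta_{k,j}(t)\|^2\le a_{k,j}^2(\varepsilon_{k,j}+2\varepsilon_{k,j+1})^2$. By \eqref{eq:eps} and \eqref{eq:q}, the first term, summed over $t$ and $j$, is at most
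\[
180\cdot9\cdot23^2\,p_k^{-2}L^2X^2\le10^6p_k^{-2}L^2X^2 .
\]
Also $q_{k,j}^{-1}\le1+(p_k\nu_k)^{-2}$ and $\sum_j(j+1)^{-2}=\pi^2/6$. So the second term, summed over $j$, is at most $43\sigma^2(\nu_k^{-1}+p_k^{-2}\nu_k^{-3})$. For the warm-up,
\[
\E\|Z_k\|^2\le(q_k^{-1}-1)G^2+\frac{\sigma^2}{q_kn}\le\frac{\sigma^2}n+\phi(p_kn)\Big(G^2+\frac{\sigma^2}n\Big).
\]
Orthogonality now gives
\[
\E\sum_t\|B_t\|^2\le10^6D^2L^2X^2+n\mathcal V,\qquad\mathcal V=\frac{43\sigma^2}{K^2}\sum_k\Big(\frac1{\nu_k}+\frac1{p_k^2\nu_k^3}\Big)+W_T .
\]
Combining this with \eqref{eq:A} and the bound on $\eta$,
\begin{equation}\label{eq:err}
\E\sum_t\|g_t-\nabla f(x_t)\|^2\le10^8(\bar\nu+D)^2L^2X^2+2n\mathcal V\le\frac14\E\sum_t\|g_t\|^2+2n\mathcal V .
\end{equation}

\emph{Descent.} Smoothness of $f$ gives, as in \cite{li},
\[
f(x_{t+1})\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|^2-\frac\eta2(1-L\eta)\|g_t\|^2+\frac\eta2\|g_t-\nabla f(x_t)\|^2 .
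\]
Sum over $t$, insert \eqref{eq:err} and use $1-L\eta\ge1/4$. This yields $\E\sum_t\|\nabla f(x_t)\|^2\le2F/\eta+2n\mathcal V$, which is \eqref{eq:lemconv}. \qed

\subsection*{C. Proofs of Theorems~\ref{th:lower} and~\ref{th:sched}}
Here the rounds are labeled $1,\dots,T$, and we translate so that $x_0=0$. Fix a set $\mathcal A$ of $m$ clients, with $1\le m\le K/2$, and an integer $N\ge1$. Put
\[
w=\frac mK,\qquad\theta=\Big(1+\frac{\sigma^2wN}{LF}\Big)^{-1}.
\]
Let the samples $\xi_{k,t}$ be Bernoulli$(\theta)$. Clients in $\mathcal A$ \emph{own} the even indices in $\{1,\dots,N\}$, and all other clients own the odd indices.

\begin{definition}
Every party starts at \emph{depth} $0$. In round $t$, a client $k$ of depth $\lambda$ first moves to depth $\lambda+1$ if it owns $\lambda+1$ and $\xi_{k,t}=1$. The server then takes the maximum of its own depth and those of the contacting clients, and these clients adopt that value. The final depth of the server is $\lambda_T$.
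\end{definition}

\begin{lemma}\label{lem:hard}
Let the contact schedule be independent of the samples. If $N\ge4wLF/G^2$ and $\Pr(\lambda_T<N)\ge1/2$, then $\M_T\ge cwLF/N$, even when the schedule is known to all parties. The hard instances satisfy $\|\nabla f_k\|^2\le KLF$ everywhere.
\end{lemma}
\begin{proof}
\emph{The chain.} Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\Phi(s)=\pi+2\arctan s$. Then $0<\Phi<2\pi$, and $\Phi'\ge1$ on $[-1,1]$. For $z\in\R^N$, with $z_0=1$, define the links
\[
\ell_i(z)=\Psi(-z_{i-1})\Phi(-z_i)-\Psi(z_{i-1})\Phi(z_i),\qquad H=\sum_{i=1}^N\ell_i .
\]
The links and their first two derivatives are uniformly bounded, and each coordinate occurs in at most two links. So there is a universal $C_0\ge1$ such that any sum of distinct links has Hessian norm at most $C_0$ and gradient norm at most $B=C_0\sqrt N$.

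Let $U\in\R^{d\times N}$ have orthonormal columns $u_1,\dots,u_N$. Put $S=16B$ and
\[
\rho(x)=\frac x{\sqrt{1+\|x\|^2/S^2}},\qquad\psi(x)=\frac{S^2}4\Big(\sqrt{1+\|x\|^2/S^2}-1\Big),\qquad\tilde\ell_i(x)=\ell_i(U^\top\rho(x)).
\]
Write $y=\rho(x)$ and $z=U^\top y$. Then $\|y\|<S$, $\nabla\psi(x)=y/4$, and
\[
\rho'(x)=\omega\,(\mathrm{Id}-yy^\top/S^2),\qquad\omega=(1+\|x\|^2/S^2)^{-1/2}=\sqrt{1-\|y\|^2/S^2}.
\]
This Jacobian has norm at most $1$ and is $(3/S)$-Lipschitz. Define
\[
h_{\rm e}=\frac\psi2+\sum_{i\text{ even}}\tilde\ell_i,\qquad h_{\rm o}=\frac\psi2+\sum_{i\text{ odd}}\tilde\ell_i,\qquad h=h_{\rm e}+h_{\rm o}.
\]
By the chain rule there is a universal $C_1\ge4\pi$ such that $\|\nabla\tilde\ell_i\|\le C_1$, and such that $\nabla h_{\rm e}$ and $\nabla h_{\rm o}$ are $C_1$-Lipschitz and bounded by $C_1\sqrt N$. Since $|\ell_i|\le2\pi$ and $\psi\ge\psi(0)$, we also have $h(0)-\inf h\le C_1N$.

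We claim that
\begin{equation}\label{eq:large}
|z_N|<1\quad\Longrightarrow\quad\|\nabla h(x)\|\ge1/2 .
\end{equation}
We have $\nabla h(x)=\rho'(x)U\nabla H(z)+y/4$. If $\|y\|\ge8B$, its norm is at least $2B-B\ge1$. Otherwise $\omega\ge\sqrt3/2$. Let $i$ be the first index with $|z_i|<1$. Every link has a nonpositive derivative in $z_i$, and $|z_{i-1}|\ge1$ gives $\partial_i\ell_i(z)\le-1$. Thus $\partial_iH(z)\le-1$, and
\[
\langle u_i,\nabla h(x)\rangle=\omega\,\partial_iH(z)-\frac{\omega z_i\langle y,U\nabla H(z)\rangle}{S^2}+\frac{z_i}4\le-\frac{\sqrt3}2+\frac1{32}+\frac14<-\frac12 .
\]

\emph{The instance.} Let $\beta^2=F/(wLN)$ and
\[
f_k(x)=\frac{L\beta^2}{C_1}h_{\rm e}(x/\beta)\quad(k\in\mathcal A),\qquad f_k(x)=\frac m{K-m}\frac{L\beta^2}{C_1}h_{\rm o}(x/\beta)\quad(k\notin\mathcal A).
\]
Each $f_k$ is $L$-smooth, with $\|\nabla f_k\|^2\le L^2\beta^2N\le KLF$. The average is $f(x)=wL\beta^2h(x/\beta)/C_1$, so its initial gap is at most $F$. At $x=0$ only the first link has a nonzero gradient. Hence $\|\nabla f_k(0)\|^2\le(2wL\beta)^2=4wLF/N\le G^2$.

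For a query $x$, now let $z=U^\top\rho(x/\beta)$, and let $\iota$ be the largest $i\in\{0,\dots,N\}$ with $|z_i|>1/2$. Links beyond $\iota+1$ have zero gradient at this point. The oracle returns $\nabla f_k(x)$, except that the contribution of link $\iota+1$, if client $k$ owns it, is multiplied by $\xi_{k,t}/\theta$. It is unbiased, and its variance is at most $L^2\beta^2(1/\theta-1)=\sigma^2$.

\emph{Hiding the directions.} Draw $U$ uniformly at random, with $d\ge N+16S^2N(KT+1)$. Condition on the seed, the schedule and the samples. This fixes all depths.

Consider a virtual run in which the query of a client of depth $\lambda$ is answered as follows: $\iota$ is replaced by the largest $i\le\lambda$ with $|z_i|>1/2$, and links beyond this index plus one are omitted. Such an answer involves no $u_i$ with $i>\lambda+1$. It involves $u_{\lambda+1}$ only if the client owns $\lambda+1$ and $\xi_{k,t}=1$, in which case its depth increases. By induction, everything known to a party of depth $\lambda$ in the virtual run is a function of $u_1,\dots,u_\lambda$.

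Given these vectors, each $u_i$ with $i>\lambda$ is uniform on the unit sphere of their orthogonal complement. For a query or output made at depth $\lambda$, Markov's inequality therefore gives $\Pr(|z_i|>1/2)\le4S^2/(d-N)$. There are at most $KT+1$ such points. With probability at least $3/4$, each of them has $|z_i|\le1/2$ for every $i$ above the corresponding depth. On this event the virtual answers are the true answers, so the two runs coincide.

Consequently, with probability at least $1/4$, the true output has $|z_N|\le1/2$. Then \eqref{eq:large} gives
\[
\|\nabla f(\hat x)\|^2\ge\frac{w^2L^2\beta^2}{4C_1^2}=\frac{wLF}{4C_1^2N}.
\]
Averaging over $U$ shows that some fixed $U$ has expected error at least $wLF/(16C_1^2N)$.
\end{proof}

A \emph{trip} consists of a client $k\in\mathcal A$ and rounds $t_1<t_2\le t_3$ such that $k$ makes contact in rounds $t_1$ and $t_3$, and $\xi_{k,t_2}=1$. Its length is $t_3-t_1$.

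\begin{lemma}\label{lem:trips}
For every schedule, there are $\lfloor\lambda_T/2\rfloor$ trips with pairwise disjoint intervals $[t_1,t_3]\subseteq[1,T]$. For random contacts and any $P\ge\sum_{k\in\mathcal A}p_k^2$,
\[
\E\lambda_T\le1+4Ts,\qquad s=\min\{1,\ \sqrt P,\ m\theta,\ (\theta P)^{1/3}\}.
\]
\end{lemma}
\begin{proof}
No client owns two consecutive indices. So a client's depth exceeds the last depth it downloaded, taken as $0$ before its first contact, by at most one. The server's depth therefore grows by at most one per round.

Let $\tau_i$ be the round in which the server reaches depth $2i$, with $\tau_0=0$. In round $\tau_{i+1}$ some client uploads depth $2i+2$. It must have downloaded depth $2i+1$ at its previous contact, and that contact came after round $\tau_i$. It then advanced, so it lies in $\mathcal A$ and drew a sample equal to $1$. Thus $(\tau_i,\tau_{i+1}]$ contains a trip.

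Let $M=\lfloor\lambda_T/2\rfloor$. Clearly $M\le T$. Counting the samples of $\mathcal A$ that equal $1$ gives $\E M\le m\theta T$. For any real $a>0$, at most $T/a$ of the disjoint trips are longer than $a$. Counting the triples $(k,t_1,t_3)$ that can belong to the remaining trips gives
\[
\E M\le T/a+TaP\min\{1,\theta a\}.
\]
The choices $a=P^{-1/2}$ and $a=(\theta P)^{-1/3}$ complete the proof that $\E M\le2Ts$. Finally, $\lambda_T\le2M+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We may assume $\sigma^2\le KLFT$. Indeed, lowering $\sigma^2$ to this value only shrinks the class of instances and leaves $R_T^*\ge LF$.

Let $\mu=KLF/\sigma^2$, with $\mu=\infty$ if $\sigma=0$. For $m\le K/2$, take $\mathcal A=\{1,\dots,m\}$, $P=mp_m^2$ and
\[
N_0=16\min\big\{T,\ T\sqrt m\,p_m,\ (\mu T)^{1/2},\ (\mu T^3p_m^2)^{1/4}\big\},\qquad N=\big\lceil\max\{N_0,4wLF/G^2\}\big\rceil .
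\]
Since $\mu T\ge1$ and $Tp_m\ge1$, we have $N_0\ge16$. The definition of $\theta$ gives $m\theta\le\mu/N$ and $\theta P\le\mu p_m^2/N$. Whichever entry attains the minimum in $N_0$, the corresponding entry of $s$ is therefore at most $N/(16T)$. By Lemma~\ref{lem:trips} and Markov's inequality, $\Pr(\lambda_T\ge N)\le1/16+1/4$. Lemma~\ref{lem:hard} then gives $\M_T\ge c\min\{G^2,wLF/N_0\}$, where
\[
\frac{16wLF}{N_0}=\max\bigg\{\frac mK\frac{LF}T,\ \ \frac{\sqrt m}{Kp_m}\frac{LF}T,\ \ \frac mK\sqrt{\frac{LF\sigma^2}{KT}},\ \ \frac m{K\sqrt{p_m}}\Big(\frac{LF}T\Big)^{3/4}\Big(\frac{\sigma^2}K\Big)^{1/4}\bigg\}.
\]
Replacing an index $m>K/2$ by $\lfloor K/2\rfloor\ge m/3$ reduces each of these four expressions by a factor of at most $3$. Their maximum over $m\le K/2$ is thus at least $R_T^*/12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sched}]
Take $m=\lfloor K/2\rfloor$, so that $w\ge1/3$. In (i), every trip has length at least $\Delta$. Lemma~\ref{lem:trips} gives $\lambda_T\le1+2T/\Delta<4T/\Delta$. Apply Lemma~\ref{lem:hard} with $N=\lceil\max\{4T/\Delta,4wLF/G^2\}\rceil$.

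In (ii), let $\mathcal A$ be the clients that make contact early. They do not own index $1$, so the server has depth $0$ during the first half. Afterwards it hears only from clients that do not own index $2$. Hence $\lambda_T\le1$. Apply Lemma~\ref{lem:hard} with $N=\lceil\max\{2,4wLF/G^2\}\rceil$.
\end{proof}

\subsection*{D. Proof of Corollary~\ref{cor}}
The output $x_0$ has error at most $\min\{2LF,G^2\}$.

(i) The hypothesis gives $\phi(p_kn)\le\min\{1,LF/(G^2T)\}$, so $W_T\le2\sigma^2/(Kn)+LF/T$. If $R_T\le LF$, then $\sigma^2/(KT)\le\sqrt{LF\sigma^2/(KT)}$, and hence $W_T\le CR_T$. The upper bound follows by using Theorem~\ref{th:upper} when $R_T\le\min\{LF,G^2\}$, and $x_0$ otherwise.

The hypothesis also implies $Tp_1\ge3\ln2>1$. By Theorem~\ref{th:lower}, it remains to show $R_T\le2\Lambda R_T^*$. Summing $p_m^{-2}\le(KD^*)^2/m$ and $p_m^{-1/2}\le KQ^*/m$ over $m$ gives
\[
D\le\sqrt{1+\ln K}\,D^*,\qquad Q\le(1+\ln K)\,Q^* .
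\]
Alternatively, suppose that a dyadic interval contains the probabilities of $m\ge1$ clients. Each of them exceeds $p_m/2$. These clients contribute at most $4(KD^*)^2$ to $\sum_kp_k^{-2}$ and at most $\sqrt2KQ^*$ to $\sum_kp_k^{-1/2}$. Summing over intervals and taking the better of the two estimates gives $D\le2\sqrt\Lambda D^*$ and $Q\le2\Lambda Q^*$.

(ii) Take $G=G_{\max}$. We may assume $\sigma\le G$, since a variance is at most the second moment. Let $\Xi=(LFG\sqrt KD/T)^{2/3}$. By the AM--GM inequality and $\eta\le1/(8L)$, the right side of \eqref{eq:old} is at least $c(LF/T+\Xi+\sigma^2)$.

We have $1\le Q^2\le\sqrt KD$ and $Q(LF/T)^{3/4}\sigma^{1/2}\le Q^{4/3}LF/T+\sigma^2$. Together with $\phi(u)\le2/u^2$, these give
\[
R_T+W_T\le C\Big(\frac{LF}T+\sigma^2+\frac{\sqrt KDLF}T+\frac{G^2D^2}{T^2}\Big).
\]
Finally, $\min\{u,v\}\le u^{1/3}v^{2/3}$ shows that $\min\{G^2,\sqrt KDLF/T\}\le\Xi$ and $\min\{G^2D^2/T^2,LF\}\le\Xi$. Hence $\min\{LF,G^2,R_T+W_T\}\le C(LF/T+\Xi+\sigma^2)$. \qed

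\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{avdiukhin} D. Avdiukhin and S. Kasiviswanathan, ``Federated learning under arbitrary communication patterns,'' in \emph{Proc. ICML}, 2021, pp. 425--435.
\bibitem{yang} J. Yang, Y. Liu, F. Chen, W. Chen, and C. Li, ``Asynchronous wireless federated learning with probabilistic client selection,'' arXiv:2311.16741, 2023.
\bibitem{gu} X. Gu, K. Huang, J. Zhang, and L. Huang, ``Fast federated learning in the presence of arbitrary device unavailability,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{rodio} A. Rodio and G. Neglia, ``FedStale: Leveraging stale client updates in federated learning,'' arXiv:2405.04171, 2024.
\bibitem{you} R. You and S. Pu, ``FedSUM family: Efficient federated learning methods under arbitrary client participation,'' arXiv:2512.18275, 2025.
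\bibitem{xiang25} M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, ``Empowering federated learning with implicit gossiping: Mitigating connection unreliability amidst unknown and arbitrary dynamics,'' \emph{IEEE Trans. Signal Process.}, 2025.
\bibitem{xiang26} M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, ``Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning,'' arXiv:2609.04763, 2026.
\bibitem{tyurin} A. Tyurin and P. Richt\'arik, ``Optimal time complexities of parallel stochastic optimization methods under a fixed computation model,'' arXiv:2305.12387, 2023.
\bibitem{maranjyan} A. Maranjyan and P. Richt\'arik, ``Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity,'' arXiv:2509.22860, 2025.
\bibitem{fang} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{Proc. NeurIPS}, 2018.
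\bibitem{li} Z. Li, H. Bao, X. Zhang, and P. Richt\'arik, ``PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization,'' in \emph{Proc. ICML}, 2021.
\bibitem{peng} Y. Peng, Z. Tang, and W. Jia, ``Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness,'' arXiv:2609.00045, 2026.
\bibitem{patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, ``Towards optimal communication complexity in distributed non-convex optimization,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{jiang} W. Jiang, D. Yu, and Z. Li, ``Variance reduction with delayed feedback for non-convex optimization,'' arXiv:2610.28510, 2026.
\bibitem{giles} M. B. Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Oper. Res.}, vol. 56, pp. 607--617, 2008.
\bibitem{lan} G. Lan and Y. Zhou, ``Random gradient extrapolation for distributed and stochastic optimization,'' \emph{SIAM J. Optim.}, vol. 28, 2018.
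\bibitem{dorronsoro} J. R. Dorronsoro, ``A characterization of potential spaces,'' \emph{Proc. Amer. Math. Soc.}, vol. 95, pp. 21--31, 1985.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, pp. 71--120, 2020.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol. 199, pp. 165--214, 2023.
\bibitem{shamir} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NeurIPS}, 2015.
\end{thebibliography}
\end{document}
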